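\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,algorithm,algorithmic,hyperref}
\floatname{algorithm}{Construction}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hd}{\mathrm{d}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\tp}{\mathsf{T}}

\begin{document}

\title{\bf Distributed Averaging and Regression over Time-Varying Digraphs Require Superlinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes that fit a linear model to their joint data by broadcasting $b$-bit messages over a directed graph. The graph may change in every round, but it is always strongly connected. The simplest task of this kind is to compute the average of $n$ bits. It takes $\mathcal O(n)$ rounds if the graph is fixed, even with logarithmic messages. It also takes $\mathcal O(n)$ rounds if the graph varies and messages may be long. We prove that with a varying graph and short messages, linear time is impossible: for $b\ge\log_2n$, every algorithm needs $\Omega((n/b)^{4/3})$ rounds. The nodes may use identities, shared randomness, unlimited memory and arbitrary coding, and the graph sequence is chosen in advance. Earlier superlinear lower bounds for averaging and information dissemination applied to restricted classes of algorithms. We also obtain a regret lower bound for distributed online linear regression that separates time-varying from fixed networks by a polynomial factor. The proofs rest on a relay channel that joins its source to its sink in every round, and yet carries only $\mathcal O(b^2/\sqrt w)$ bits per round when it has $w\le 2^b$ relays.
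\end{abstract}

\section{Introduction}

Suppose that each of $n$ nodes receives in round $t$ a covariate vector $\mathbf h_i(t)\in\mathbb R^m$ and an outcome $z_i(t)\in\mathbb R$, and that every node wants a linear predictor for the data of all nodes. In the online formulation of Yuan, Proutiere and Shi \cite{YPS}, node $i$ chooses a vector $\mathbf x_i(t)$ at the start of round $t$, and its regret is
\[
\reg(i,T)=\sum_{t=1}^T\sum_{j=1}^n\tfrac12\big(\mathbf h_j(t)^\tp\mathbf x_i(t)-z_j(t)\big)^2
-\min_{\mathbf y\in\mathbb R^m}\sum_{t=1}^T\sum_{j=1}^n\tfrac12\big(\mathbf h_j(t)^\tp\mathbf y-z_j(t)\big)^2 .
\]
In the simplest instance, $m=1$, all covariates equal $1$, and node $i$ has a constant outcome $z_i\in\{0,1\}$. The least-squares solution is then the average $\frac1n\sum_iz_i$.

This paper asks how the cost of these tasks grows with $n$ when the network changes over time. We use the following model.
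\begin{itemize}
\item[(i)] The network in round $t$ is a strongly connected directed graph $\mathrm G(t)$ on $\{1,\dots,n\}$. The graphs and the data are chosen before the first round, without knowledge of the algorithm's random bits.
\item[(ii)] In each round, every node broadcasts one string of $b$ bits. Its out-neighbors receive the string and the identity of the sender. A node is not told who its out-neighbors are, or how many there are.
\item[(iii)] The nodes know $n$ and their own identities, and they share a random string. Their messages and outputs are arbitrary functions of this string, their own data, and everything they received in earlier rounds.
\end{itemize}

The question is of interest for two reasons. First, averaging is the basic communication step of decentralized learning, including the algorithms of \cite{YPS}, and its dependence on $n$ is inherited by the methods built on it \cite{NOR}. The paper \cite{YPS} ends by asking for lower bounds and for their dependence on the size of the network. Second, the two usual sources of lower bounds for unrestricted algorithms cannot go beyond $n$ rounds. Distance arguments stop there because one item can be flooded in $n-1$ rounds. Bandwidth arguments stop there because every cut is crossed by an edge in every round, while the input consists of only $n$ bits. Flooding the inputs one after another, on the other hand, takes about $n^2$ rounds.

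\subsection{Contributions}

We show that the time needed is polynomially larger than $n$. The difficulty is that nodes may combine what they hear in any way they like, so there are no individual items whose progress we could follow. We instead bound the information that reaches one node.
\begin{itemize}
\item We construct a channel with $w$ relays in which a source--relay--sink path is present in every round. Whatever the relays compute, it carries $\mathcal O(b(b+\log w)/\sqrt w)$ bits per round (Theorem \ref{thm:channel}).
\item We embed this channel in a sequence of strongly connected graphs. One node then needs $\Omega((n\ell/b^2)^{2/3})$ rounds to learn $\ell$ bits about the data (Theorem \ref{thm:network}).
\item Our main result is that averaging $n$ bits to accuracy better than $1/(2n)$ takes $\Omega((n/b)^{4/3})$ rounds (Theorem \ref{thm:average}). The same bound follows for summation and for all-to-all dissemination.
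\item For online regression in dimension $m=\lfloor n/10\rfloor$, we give data on which the regret is $\Omega(n^{7/3}/b^{4/3})$, even if the nodes are supplied with doubly stochastic weights (Theorem \ref{thm:regret}). On any fixed graph, the same data allow regret $\mathcal O(n^2)$ with $b=\mathcal O(\log n)$.
\end{itemize}
We do not determine the exact exponent, which lies between $4/3$ and $2$. Our construction uses directed edges in an essential way.

\subsection{Related Work}

For a fixed graph, \cite{YPS} proved regret bounds of order $T^{3/4}$ and $\sqrt T$. Qiu, Zhang and Wan \cite{QZW} recently obtained polylogarithmic regret for regression and for exp-concave losses, together with a lower bound for the latter that rests on the distance between nodes. Averaging takes linear time on fixed undirected graphs \cite{Ols}, and pipelined flooding spreads $n$ short items over a fixed graph in $\mathcal O(n)$ rounds \cite{Top}. On time-varying graphs, quadratic bounds are classical in the undirected case \cite{NOOT}, and push-sum handles the directed case when out-degrees are known \cite{NO}. The lower bounds in this literature restrict the algorithm, for example to smooth updates of a single number \cite{OT} or to linear combinations of gradients \cite{KGGR}.

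Our model is the directed form of the dynamic network model of Kuhn, Lynch and Oshman \cite{KLO}, who showed that any function of the inputs can be computed in $\mathcal O(n^2)$ rounds with short messages. Algorithms that only store and forward input items need $\tilde\Omega(n^2)$ rounds for all-to-all dissemination against an adaptive adversary \cite{DPRSV}. A subclass of them, called knowledge-based, needs $\tilde\Omega(n^{4/3})$ rounds against an oblivious adversary \cite{AALPR}. These results hold even for undirected graphs, but they exclude coding. The exclusion matters, since Haeupler and Karger \cite{HK} showed that network coding is faster than forwarding, and takes linear time once a message has room for $n$ coefficients. We know of no earlier superlinear lower bound for unrestricted algorithms with short inputs, on either directed or undirected dynamic networks.

Our relay channel is a wireless erasure network. Dana et al.\ \cite{DGPHE} showed that such networks achieve the cut-set bound if the destination is told where all erasures occurred. Theorem \ref{thm:channel} concerns a destination that is not told.

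Several ideas come from earlier work. Hiding useful packets among decoys is the idea behind the blocker tokens of \cite{AALPR}. That a short function of a random subsample is insensitive to a typical element is the principle used by Blanc \cite{Bla}. Combining Hellinger distances with the chain rule follows \cite{BJKS}. The reduction in Section \ref{sec:average} exploits double counting, as do Kuhn and Oshman \cite{KO} and Chen et al.\ \cite{CYZG}. Lemma \ref{lem:kl} is a standard inequality (see \cite{BM}), and Lemma \ref{lem:parity} is a simple case of the principle that discrepancy bounds information cost \cite{BW}. We prove all the lemmas that we use.

\subsection{Notation and Terminology}

Entropy $H$, mutual information $I$ and relative entropy $\KL$ are measured in nats. For a symbol $y$ and a bit $s$, let $[y]_s=y$ if $s=1$ and $[y]_s=*$ if $s=0$, where $*$ is a new symbol. Thus $[y]_s$ determines $s$. We write $Y_{<t}$ for $(Y_1,\dots,Y_{t-1})$, and similarly for other ranges.

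The Hellinger distance between distributions on a finite set is defined by $\hd^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. It is a metric, and it does not increase when the same random map is applied to $P$ and $Q$. Its square is jointly convex and is at most both $\KL(P\|Q)$ and $\|P-Q\|_1$.

In all our instances the data are constant in time, and each node may know its own data from the start. The instances are drawn at random from a distribution that does not depend on the algorithm. By fixing the shared random string, it therefore suffices to consider deterministic algorithms.

\section{A Relay Channel}

The channel has a source, $w$ relays and a sink, and it runs for $\tau$ rounds. The source broadcasts a stream $Y=(Y_1,\dots,Y_\tau)$ of $b$-bit packets. The stream may have any distribution, provided it is independent of the random choices of the channel. Let
\[
L=\ln(2^bw),\qquad \beta=\min\{1,L/\sqrt w\}.
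\]

\subsection{Construction and Information Bound}

The channel is described in Construction \ref{con:channel}, where all random choices are independent. A relay knows in which rounds it heard the source and what it heard. It observes nothing else. In particular, it is not told when it is the speaker.

\begin{algorithm}
\caption{Relay channel}\label{con:channel}
\begin{algorithmic}[1]
\FOR{$t=1$ to $\tau$}
\STATE Each relay $v$ computes a message $M_{v,t}\in\{0,1\}^b$ from its observations in rounds $1,\dots,t-1$, using an arbitrary function that may depend on $v$ and $t$.
\STATE Draw a \emph{speaker} $c_t$ uniformly from $\{1,\dots,w\}$, a bit $\kappa_t$ with mean $\beta$, and a fair bit $\varepsilon_{v,t}$ for each relay. The round is called \emph{open} if $\kappa_t=1$.
\STATE Relay $v$ hears $Y_t$ if and only if $v=c_t$ or $\kappa_t\varepsilon_{v,t}=1$.
\STATE The sink receives $c_t$ and $Z_t=M_{c_t,t}$.
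\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:channel}
For all positive integers $b,w,\tau$, all relay functions and every distribution of $Y$,
\[
I\big(Y;(c_t,Z_t)_{t\le\tau}\big)\le 6000\,\frac{bL}{\sqrt w}\,\tau .
\]
\end{theorem}

\subsection{Message Length vs.\ Throughput Trade-off}

Without open rounds the channel would work at full rate. Each relay could repeat the last packet it heard, and the sink would obtain all but at most $w$ of the packets. Open rounds only add edges. Nevertheless, when $\log w\le b\ll\sqrt w$, they reduce the rate by a factor of order at least $\sqrt w/b$.

Informally, the reason is as follows. Open rounds are rare, so we can afford to give their packets to the sink. Every other packet is heard by one relay only. Between two of its turns as speaker, that relay also hears about $L\sqrt w/2$ packets from open rounds, and it cannot tell the two kinds apart. If its message describes a few of the packets it heard, these are probably known to the sink already. If its message mixes many packets, there is no room to say which ones, and the unknown selection masks the rare packet.

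The proof in Appendix \ref{app:channel} does not need to distinguish these cases. It shows that a typical reception has little influence on what the sink later hears from the relay. It then uses this fact to replace the relay's turns by independent random times, one round at a time.

\section{Time-Varying Networks}\label{sec:network}

Strong connectivity creates feedback: information about the random choices of the channel must eventually reach both the source and the relays. We delay it by long paths, and replace the relays before it arrives.

Let $n\ge20$, $k\le n/10$ and $1\le w\le n/4$. Put
\[
\Delta=\lfloor n/10\rfloor,\qquad E=\lfloor n/(4w)\rfloor,\qquad T_0=E\Delta .
\]
The first $T_0$ rounds are divided into $E$ \emph{epochs} of $\Delta$ rounds each. The network has two \emph{sides} $\sigma\in\{1,2\}$, and the following permanent edges.
\begin{itemize}
\item There is a directed path $q_1\to\dots\to q_\Delta$. We call $q_1$ the \emph{sink}.
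\item Side $\sigma$ has a directed cycle $a^\sigma_1\to\dots\to a^\sigma_\Delta\to a^\sigma_1$. We call $a^\sigma_\Delta$ its \emph{source}.
\item Side $\sigma$ has $E$ disjoint groups of $w$ \emph{relays}. Each of its relays has an edge from $q_\Delta$ and an edge to $a^\sigma_1$.
\item There are $k$ \emph{data nodes}. Each has an edge from $q_\Delta$, and an edge to $a^1_1$, to $a^2_1$, or to both. This choice is called its \emph{wiring}.
\end{itemize}
This uses $3\Delta+2Ew+k\le n$ nodes. The remaining nodes are relays of side $1$ that belong to no group.

During epoch $e$, each side runs an independent copy of Construction \ref{con:channel} on its $e$-th group. That is, in each round we add an edge from the source of the side to every relay of the group that is to hear it, and an edge from the speaker to the sink. After round $T_0$ the graph stays fixed.

Every graph in this sequence is strongly connected. The node $q_\Delta$ reaches all relays and data nodes, hence both cycles, and hence, through a speaker, the path. Conversely, every node off the path reaches a source, then a speaker, then the path and $q_\Delta$.

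Let $X$ consist of the data and the wiring of the data nodes. It may be any random variable with finitely many values that is independent of the channels. All other nodes hold fixed data. Let $\Pi$ be everything the sink receives in the first $T_0$ rounds.

\begin{theorem}\label{thm:network}
Let $b\ge\log_2n$ and $0<\ell\le n$. There is a choice of $w$, depending only on $n,b,\ell$, such that
\[
T_0\ge\frac1{23000}\left(\frac{n\ell}{b^2}\right)^{2/3}
\]
and $I(X;\Pi)\le\ell$ for every deterministic algorithm.
\end{theorem}

\section{Distributed Averaging}\label{sec:average}

The average of $n$ bits can be written with $\mathcal O(\log n)$ bits, so Theorem \ref{thm:network} does not immediately apply to it. This is why the network has two sides. Each side sees only the data nodes wired to it, and does not know which of them are also wired to the other side. We show that correcting for the double counting forces $\Omega(n)$ bits of information through the sink.

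\begin{theorem}\label{thm:average}
There is an absolute constant $c>0$ such that the following holds for all $n\ge2000$ and $b\ge\log_2n$. Suppose that an algorithm runs for $T$ rounds and that, for every $z\in\{0,1\}^n$ and every sequence of strongly connected graphs, each node $i$ outputs a number $x_i$ with
\[
\PP\left(\Big|x_i-\frac1n\sum_{j=1}^nz_j\Big|<\frac1{2n}\right)\ge\frac23 .
\]
Then $T\ge c\,(n/b)^{4/3}$.
\end{theorem}

The bound is superlinear whenever $b=o(n^{1/4})$. In particular, no algorithm in our model reaches accuracy $\epsilon$ in $n\cdot\mathrm{polylog}(n/\epsilon)$ rounds with messages of $\mathrm{polylog}(n/\epsilon)$ bits. For scalar least squares, this covers the budget of one vector per round used in \cite{YPS}, when numbers are written with polylogarithmic precision.

\section{Distributed Online Exact Linear Regression}

We now return to regret. Call the data \emph{coordinate data} if there are $m$ nodes of which the $j$-th always has the $j$-th unit vector as its covariate and a fixed sign $X_j\in\{-1,1\}$ as its outcome, while all other nodes have zero covariates and outcomes. The vector $(X_1,\dots,X_m)$ fits these data exactly.

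The algorithms of \cite{YPS} use a doubly stochastic weight matrix. To cover such algorithms, we allow each node to be told, together with the messages it receives in round $t$, its row of a doubly stochastic matrix $W(t)$. The entry $[W(t)]_{ij}$ is at least $n^{-2}$ if $i=j$ or if $j\to i$ is an edge of $\mathrm G(t)$, and it is zero otherwise.

\begin{theorem}\label{thm:regret}
There is an absolute constant $c>0$ such that the following holds for all $n\ge20$, $m\le n/10$, $b\ge\log_2n$ and $T\ge1$. For every algorithm, there are coordinate data, strongly connected graphs with weights as above, and a node $i$ such that
\[
\E\big[\reg(i,T)\big]\ge\frac m4\,\min\left\{T,\;c\left(\frac{nm}{b^2}\right)^{2/3}\right\}.
\]
\end{theorem}

For $m=\lfloor n/10\rfloor$ and $T\ge n^{4/3}$, this is $\Omega(n^{7/3}/b^{4/3})$. On a fixed graph, pipelined flooding with $b=\mathcal O(\log n)$ gives every node all the signs within $\mathcal O(n)$ rounds, so regret $\mathcal O(n^2)$ is attainable on coordinate data. In this comparison the messages are much shorter than a vector in $\mathbb R^m$.

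\section{Conclusions}

On time-varying directed graphs, short messages cause a polynomial slowdown that neither distances nor cut sizes account for, and that no coding scheme can remove. Three questions remain open. The first is the true exponent between $4/3$ and $2$; our construction loses by discarding its relays after each epoch. The second is whether unrestricted algorithms also need superlinear time on undirected graphs, where idle relays can exchange what they have heard. The third is whether averaging remains hard when the nodes know their out-degrees, since this defeats the double counting behind Theorem \ref{thm:average}.

\appendix

\section{Proof of Theorem \ref{thm:channel}}\label{app:channel}

Write $c=(c_t)_{t\le\tau}$ and $Z=(Z_t)_{t\le\tau}$. Since $c$ is independent of $Y$, we always have $I(Y;c,Z)\le b\tau$, which proves the theorem if $w<16L^2$. Assume from now on that $w\ge16L^2$. Then $w\ge8$, $e^L\ge16$ and $\beta=L/\sqrt w$. Put
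\[
p=1/w,\qquad \alpha=16Lp\le1 .
\]

\subsection{Key Lemmas}

\begin{lemma}\label{lem:kl}
If $P\le e^LQ$ pointwise, then $\KL(P\|Q)\le4L\,\hd^2(P,Q)$.
\end{lemma}

\noindent{\em Proof.}
Let $r=P/Q$ on the support of $Q$, and let $\varphi(r)=r\ln r-r+1$. Then $\KL(P\|Q)=\E_Q\varphi(r)$ and $\hd^2(P,Q)=\E_Q(\sqrt r-1)^2$. The inequality $\ln r\le2(\sqrt r-1)$ gives $\varphi(r)\le(2\sqrt r+1)(\sqrt r-1)^2$. For $r\le4$, the first factor is at most $5\le4L$. For $4\le r\le e^L$, we have $\varphi(r)\le Lr\le4L(\sqrt r-1)^2$.
\hfill$\square$

\medskip
The next lemma compares two ways of revealing a short symbol $B$. One reveals it on a rare event that is weakly correlated with the other variables. The other reveals it on a somewhat more frequent independent event.

\begin{lemma}\label{lem:exchange}
Let $A,B,C$ take finitely many values, with $B\in\{0,1\}^b$. Let $\xi$ be a bit with mean $p$, and let $\zeta$ be a bit with mean $\alpha$ that is independent of $(A,B,C)$. Let $P_s$ be the law of $(A,B,C)$ given $\xi=s$, and suppose that $\hd^2(P_1,P_0)\le\eta$. Then
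\[
I(A;[B]_\xi\mid C)\le I(A;[B]_\zeta\mid C)+40Lp\,(\eta+p).
\]
\end{lemma}

\noindent{\em Proof.}
Let $P=pP_1+(1-p)P_0$ and $J=I(A;B\mid C)$. Independence of $\zeta$ gives $I(A;[B]_\zeta\mid C)=\alpha J$. By the chain rule,
\begin{equation}\label{eq:split}
I(A;[B]_\xi\mid C)=I(A;\xi\mid C)+p\,I(A;B\mid C,\xi=1).
\end{equation}

Convexity gives $\hd^2(P_1,P)\le\eta$ and $\hd^2(P_0,P)\le p\eta$. Both $P_1$ and $P_0$ are at most $e^LP$. Hence, by Lemma \ref{lem:kl},
\begin{equation}\label{eq:first}
I(A;\xi\mid C)\le I(A,B,C;\xi)=p\,\KL(P_1\|P)+(1-p)\KL(P_0\|P)\le8Lp\eta .
\end{equation}

We turn to the second term of \eqref{eq:split}. Let $K_0$ be the conditional law of $B$ given $C$ under $P$, and let $K=(1-p)K_0+p\,2^{-b}$ be its mixture with the uniform law. For a law $R$ of $(A,B,C)$, write $R\otimes K$ for the law obtained by drawing $(A,C)$ from $R$ and then $B$ from $K(\cdot\mid C)$. Conditional mutual information is the minimum of the relative entropy to laws of this form, over all kernels from $C$ to $B$. Moreover, $P_1\le2^bw\,(P_1\otimes K)$. Lemma \ref{lem:kl} therefore gives
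\[
I(A;B\mid C,\xi=1)\le\KL(P_1\|P_1\otimes K)\le4L\,\hd^2(P_1,P_1\otimes K).
\]
Consider the chain of laws
\[
P_1,\qquad P,\qquad P\otimes K_0,\qquad P\otimes K,\qquad P_1\otimes K .
\]
The four successive squared distances are at most $\eta$, $J$, $2p$ and $\eta$. The second bound uses $\KL(P\|P\otimes K_0)=J$, the third uses the $\ell_1$ distance, and the fourth uses data processing. By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:second}
I(A;B\mid C,\xi=1)\le16L\,(J+2\eta+2p).
\end{equation}
Substituting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:split} gives the bound $\alpha J+40Lp\eta+32Lp^2$.
\hfill$\square$

\medskip
For the analysis we introduce bits $\zeta_t,\zeta'_t$ for $t\le\tau$. They have mean $\alpha$ and are independent of each other, of $Y$, and of the channel. Fix a relay $v$, and drop the index $v$ from $M_{v,t}$ and $\varepsilon_{v,t}$. Define
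\[
\xi_t=\mathbf 1\{c_t=v\},\qquad s_t=\max\{\xi_t,\kappa_t\varepsilon_t\},\qquad
O_t=[M_t]_{\xi_t},\qquad O'_t=[M_t]_{\zeta_t}.
\]
Thus $M_t$ is a function of $([Y_u]_{s_u})_{u<t}$. The sequence $O$ is what the sink receives from the relay, while $O'$ samples the relay's messages at independent times. Let
\[
\Gamma_t=\big(Y,\zeta,\zeta',(\xi_u,\kappa_u)_{u\ne t},\varepsilon_{<t}\big),\qquad
V_t=\big(\Gamma_t,O_{>t},O'_{>t}\big).
\]
Note that $M_1,\dots,M_t$ are functions of $\Gamma_t$.

\begin{lemma}\label{lem:influence}
There are numbers $\eta_t\ge0$ with $\sum_t\eta_t\le68Lbp\tau/\beta$ such that, for every $t$, the laws of $(V_t,\kappa_t)$ given $\xi_t=1$ and given $\xi_t=0$ are at squared Hellinger distance at most $\eta_t$.
\end{lemma}

\noindent{\em Proof.}
The variable $V_t$ is a function of $(\Gamma_t,\varepsilon_{>t},s_t)$, and $(\Gamma_t,\varepsilon_{>t})$ is independent of $(\xi_t,\kappa_t,\varepsilon_t)$. So the law of $V_t$ given $(\xi_t,\kappa_t,\varepsilon_t)$ depends only on $s_t$. Call it $P^s_t$ when $s_t=s$, and put
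\[
\eta_t=\hd^2(P^1_t,P^0_t),\qquad \bar P_t=\tfrac12(P^1_t+P^0_t).
\]
The bit $\kappa_t$ is independent of $\xi_t$. If $\xi_t=1$, then $V_t$ has law $P^1_t$ for both values of $\kappa_t$. If $\xi_t=0$, it has law $P^0_t$ when $\kappa_t=0$ and law $\bar P_t$ when $\kappa_t=1$. The squared distance in the statement is therefore
\[
(1-\beta)\,\hd^2(P^1_t,P^0_t)+\beta\,\hd^2(P^1_t,\bar P_t)\le\eta_t .
\]

To bound the sum, let $\Theta=(Y,\xi,\kappa,\zeta,\zeta')$. Given $\Theta$, the positions of the symbols $*$ in $(O,O')$ are known. The expected number of other entries is $(p+\alpha)\tau$. Since $(\Theta,\varepsilon_{<t})$ and $(\Gamma_t,\xi_t,\kappa_t)$ contain the same variables, the chain rule gives
\begin{equation}\label{eq:chain}
(p+\alpha)\tau b\ln2\ \ge\ I(\varepsilon;O,O'\mid\Theta)
\ \ge\ \sum_tI(\varepsilon_t;O_{>t},O'_{>t}\mid\Gamma_t,\xi_t,\kappa_t).
\end{equation}
The event $\{\xi_t=0,\kappa_t=1\}$ has probability $(1-p)\beta$. Conditionally on it, $s_t=\varepsilon_t$ is a fair bit independent of $\Gamma_t$. The $t$-th term in \eqref{eq:chain} is thus at least $(1-p)\beta$ times
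\begin{align*}
I(\varepsilon_t;V_t\mid\xi_t=0,\kappa_t=1)
&=\tfrac12\KL(P^1_t\|\bar P_t)+\tfrac12\KL(P^0_t\|\bar P_t)\\
&\ge\tfrac12\hd^2(P^1_t,\bar P_t)+\tfrac12\hd^2(P^0_t,\bar P_t)\ \ge\ \eta_t/4 .
\end{align*}
The lemma follows because $p+\alpha\le17Lp$ and $\ln2\le1-p$.
\hfill$\square$

\subsection{Proof of the theorem}

Define three samples of the stream:
\[
D_t=[Y_t]_{\kappa_t},\qquad Q_t=[Y_t]_{\xi_t},\qquad Q'_t=[Y_t]_{\zeta'_t}.
\]
Let $F=(D,Q')$. This variable is the same for all relays, and we give it to the sink. With $\eta_t$ as in Lemma \ref{lem:influence}, put $\delta_t=40Lp(\eta_t+p)$. Then
\begin{equation}\label{eq:delta}
\sum_t\delta_t\le\delta:=2760\,L^2bp^2\tau/\beta .
\end{equation}

\paragraph{Step 1: sampling the relay's messages at independent times.}
For $0\le t\le\tau$, let $\Psi_t=I(Y;O'_{\le t},O_{>t}\mid F)$. For $t\ge1$, take
\[
A=Y,\qquad B=M_t,\qquad C=(F,O'_{<t},O_{>t}).
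\]
By the chain rule,
\[
\Psi_{t-1}-\Psi_t=I(A;[B]_{\xi_t}\mid C)-I(A;[B]_{\zeta_t}\mid C).
\]
The triple $(A,B,C)$ is a function of $(V_t,\kappa_t)$, and it is independent of $\zeta_t$. Lemmas \ref{lem:exchange} and \ref{lem:influence} give $\Psi_{t-1}-\Psi_t\le\delta_t$. Summing over $t$,
\begin{equation}\label{eq:step1}
I(Y;O\mid F)\le I(Y;O'\mid F)+\delta .
\end{equation}

\paragraph{Step 2: sampling the source's packets at independent times.}
Let $\Phi_t=I(O';Q'_{\le t},Q_{>t}\mid D)$, and now take
\[
A=O',\qquad B=Y_t,\qquad C=(D,Q'_{<t},Q_{>t}).
\]
Then
\[
\Phi_{t-1}-\Phi_t=I(A;[B]_{\xi_t}\mid C)-I(A;[B]_{\zeta'_t}\mid C).
\]
This triple is also a function of $(V_t,\kappa_t)$, because $O'_{\le t}$ is a function of $\Gamma_t$. It is independent of $\zeta'_t$. The same two lemmas give $\Phi_{t-1}-\Phi_t\le\delta_t$, so
\begin{equation}\label{eq:step2}
I(O';Q\mid D)\le I(O';Q'\mid D)+\delta .
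\end{equation}

Every packet that the relay hears appears in $D$ or in $Q$. Hence $O'$ is a function of $(D,Q,\varepsilon,\zeta)$, where $(\varepsilon,\zeta)$ is independent of $(Y,D,Q)$. It follows that
\[
I(O';Y\mid D)\le I(O';Q\mid D).
\]
Also, $\zeta'$ is independent of $(O',Y,D)$, and $Q'$ is a function of $(Y,\zeta')$ that determines $\zeta'$. Therefore
\[
I(O';Y\mid D)=I(O';Y,\zeta'\mid D)=I(O';Q'\mid D)+I(O';Y\mid F).
\]
These two relations and \eqref{eq:step2} give $I(O';Y\mid F)\le\delta$. With \eqref{eq:step1}, we conclude that
\begin{equation}\label{eq:onerelay}
I(Y;O\mid F)\le2\delta .
\end{equation}

\paragraph{Step 3: adding up the relays.}
Write $\xi^v$ and $O^v$ for the sequences $\xi$ and $O$ of relay $v$. Given $c$, the output $Z$ and the family $(O^v)_v$ determine each other. Each $O^v$ is a function of $(Y,\kappa,\xi^v)$ and the bits $\varepsilon_{v,1},\dots,\varepsilon_{v,\tau}$. So the $O^v$ are independent given $(Y,c,F)$, and the conditional law of $O^v$ depends on $c$ only through $\xi^v$. Consequently,
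\begin{align*}
I(Y;Z\mid c,F)&=H(Z\mid c,F)-H(Z\mid Y,c,F)\\
&\le\sum_v\big(H(O^v\mid\xi^v,F)-H(O^v\mid Y,\xi^v,F)\big)
=\sum_vI(Y;O^v\mid F).
\end{align*}
The last equality holds because $O^v$ determines $\xi^v$, which is independent of $(Y,F)$. By \eqref{eq:onerelay}, the sum is at most $2w\delta$.

The variable $F$ reveals $(\alpha+\beta)\tau$ packets on average, at positions independent of $Y$. Thus $I(Y;F)\le(\alpha+\beta)b\tau$. Since $c$ is independent of $(Y,F)$, we obtain from \eqref{eq:delta}
\[
I(Y;c,Z)\le I(Y;F)+I(Y;Z\mid c,F)
\le\left(\frac{16L}w+\beta+\frac{5520L^2}{w\beta}\right)b\tau .
\]
Substituting $\beta=L/\sqrt w$ proves the theorem.
\hfill$\square$

\section{Proof of Theorem \ref{thm:network}}

Let $\Pi_e=(\Pi^1_e,\Pi^2_e)$ be what the sink receives from the two sides in epoch $e$. Let $Y^\sigma$ be the stream broadcast by the source $a^\sigma_\Delta$ in this epoch. We need two observations.

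(i) For $i\ge2$, the only in-neighbor of $q_i$ is $q_{i-1}$. By induction on $i$, the message of $q_i$ in round $t$ is determined by what the sink received up to round $t-i$. So all messages of $q_\Delta$ up to the end of epoch $e$ are determined by $\Pi_{<e}$. Before epoch $e$, a relay of the $e$-th group hears only $q_\Delta$. During the epoch, it hears only $q_\Delta$ and, in some rounds, its source. Given $\Pi_{<e}$, these relays therefore apply fixed functions to their observations of $Y^\sigma$, as in Construction \ref{con:channel}.

(ii) In the same way, the message of $a^\sigma_i$ in round $t$ is determined by what $a^\sigma_1$ received up to round $t-i$. So $Y^\sigma$ is a function of $X$ and of the graphs of earlier epochs. In particular, $(X,\Pi_{<e},Y^1,Y^2)$ is independent of the random choices of the two channels in epoch $e$. For $e=1$, both streams are constant.

Given $\Pi_{<e}$, the pair $(\Pi^1_e,\Pi^2_e)$ is thus obtained from $(Y^1,Y^2)$ through two independent relay channels, and it depends on $X$ only through these streams. Hence
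\[
I(X;\Pi_e\mid\Pi_{<e})\le\sum_{\sigma=1}^2I(Y^\sigma;\Pi^\sigma_e\mid\Pi_{<e})\le24000\,\frac{b^2\Delta}{\sqrt w}.
\]
Here we used Theorem \ref{thm:channel} and the bound $L\le2b$, which follows from $w\le n\le2^b$. For $e=1$, the left-hand side is zero. By the chain rule,
\begin{equation}\label{eq:total}
I(X;\Pi)\le24000\,\frac{b^2(E-1)\Delta}{\sqrt w}\le600\,\frac{b^2n^2}{w^{3/2}} .
\end{equation}

Now choose
\[
w_0=(600\,b^2n^2/\ell)^{2/3}\ge1,\qquad w=\min\{\lceil w_0\rceil,\lfloor n/4\rfloor\}.
\]
If $w=\lceil w_0\rceil$, then \eqref{eq:total} gives $I(X;\Pi)\le\ell$. Otherwise $E=1$, and \eqref{eq:total} gives $I(X;\Pi)=0$. In both cases $w\le2w_0$, so
\[
T_0=E\Delta\ge\frac n{8w}\cdot\frac n{20}\ge\frac{n^2}{320\,w_0}\ge\frac1{23000}\left(\frac{n\ell}{b^2}\right)^{2/3}.
\]
\hfill$\square$

\section{Proof of Theorem \ref{thm:average}}

Let $k=\lfloor n/10\rfloor$. Give each data node $j$ a uniform bit $z_j$ and one of the three wirings uniformly at random, all independently. All other nodes hold $0$. Put $U^\sigma_j=z_j$ if node $j$ is wired to side $\sigma$, and $U^\sigma_j=*$ otherwise. Then $X$ can be identified with $(U^1,U^2)$, and the pairs $(U^1_j,U^2_j)$ are independent and uniform on
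\[
\{(0,0),\ (0,*),\ (*,0),\ (1,1),\ (1,*),\ (*,1)\}.
\]
Let $\chi(X)=(-1)^{\sum_jz_j}$ and $\lambda=\sqrt3/2$.

\subsection{Key Lemma}

\begin{lemma}\label{lem:parity}
Let $\Pi$ take finitely many values. Suppose that for each value $\pi$ there are nonnegative functions $g^1_\pi,g^2_\pi$ with $\PP(\Pi=\pi\mid X)=g^1_\pi(U^1)\,g^2_\pi(U^2)$. Then every function $\hat\chi$ with values in $\{-1,1\}$ satisfies
\[
\E\big[\chi(X)\hat\chi(\Pi)\big]\le\frac32\lambda^{k/2}+\frac{4\,(I(X;\Pi)+1)}{k\ln(1/\lambda)} .
\]
\end{lemma}

\noindent{\em Proof.}
With rows and columns indexed by $(0,1,*)$, the signs $(-1)^{z_j}$ of the six pairs form the symmetric matrix
\[
N=\begin{pmatrix}1&0&1\\0&-1&-1\\1&-1&0\end{pmatrix}.
\]
We have $N^2=3\,\mathrm{Id}-uu^\tp$ for $u=(1,1,-1)^\tp$, so $N$ has operator norm $\sqrt3$. Hence, for all complex functions $\psi_1,\psi_2$ of modulus at most $1$,
\begin{equation}\label{eq:disc}
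\big|\E[\chi(X)\psi_1(U^1)\psi_2(U^2)]\big|=6^{-k}\big|\psi_1^\tp N^{\otimes k}\psi_2\big|\le6^{-k}\,3^{k/2}\,3^k=\lambda^k .
\end{equation}

For $\pi$ of positive probability, let $r_\pi(X)=\PP(\Pi=\pi\mid X)/\PP(\Pi=\pi)$. We truncate this likelihood ratio smoothly. Let $K=\lambda^{-k/2}$ and $\phi(r)=r/(1+r^2/K^2)$. The function $1/\cosh$ is the characteristic function of a probability measure $\nu$ on $\mathbb R$, the hyperbolic secant law. So for $r>0$,
\[
\phi(r)=\frac K{2\cosh(\ln(r/K))}=\frac K2\int(r/K)^{\mathrm i\theta}\,\nu(d\theta).
\]
With the convention $0^{\mathrm i\theta}=0$, the integral formula also holds for $r=0$. By assumption, $(r_\pi(X)/K)^{\mathrm i\theta}$ is a product $\psi_1(U^1)\psi_2(U^2)$ of functions of modulus at most $1$. Thus \eqref{eq:disc} gives, for each fixed $\pi$,
\[
\big|\E[\chi(X)\phi(r_\pi(X))]\big|\le K\lambda^k/2=\lambda^{k/2}/2 .
\]

Let $R=r_\Pi(X)$. Since $r-\phi(r)=r\cdot r^2/(K^2+r^2)\ge0$,
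\begin{align*}
\E[\chi(X)\hat\chi(\Pi)]
&=\sum_\pi\PP(\Pi=\pi)\,\hat\chi(\pi)\,\E[\chi(X)r_\pi(X)]\\
&\le\frac{\lambda^{k/2}}2+\E\frac{R^2}{K^2+R^2}
\ \le\ \frac{\lambda^{k/2}}2+\frac1K+\PP(R>\sqrt K).
\end{align*}
Finally, $\E\ln R=I(X;\Pi)$. The negative part of $\ln R$ has expectation at most $\max_{0<r\le1}r\ln(1/r)<1$. Markov's inequality for the positive part gives $\PP(R>\sqrt K)\le2(I(X;\Pi)+1)/\ln K$, which completes the proof.
\hfill$\square$

\subsection{Proof of the theorem}

Apply Theorem \ref{thm:network} with $\ell=k/200$, and suppose that $T\le T_0$. Fix the shared random string so that the sink succeeds with probability at least $2/3$ on our random instance. When it succeeds, rounding $n$ times its output gives $\sum_jz_j$. So there is a function $\hat\chi$ with $\E[\chi(X)\hat\chi(\Pi)]\ge1/3$.

We check the hypothesis of Lemma \ref{lem:parity}. Fix a value $\pi$ of $\Pi$. It determines the messages of $q_\Delta$. Using these messages, simulate the cycle and the relays of side $\sigma$, together with the data nodes wired to that side. A data node hears only $q_\Delta$ and does not know its wiring. The simulation therefore needs only $U^\sigma$ and the random choices of the channels of side $\sigma$. Let $g^\sigma_\pi(U^\sigma)$ be the probability that the simulated speakers and their messages agree with $\pi$.

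By induction on the rounds, the true execution has $\Pi=\pi$ if and only if both simulations agree with $\pi$. The channels of the two sides are independent, so
\[
\PP(\Pi=\pi\mid X)=g^1_\pi(U^1)\,g^2_\pi(U^2).
\]

We have $k\ge200$ and $4/\ln(1/\lambda)<28$. Lemma \ref{lem:parity} now gives
\[
\frac13\le\frac32\lambda^{100}+28\left(\frac1{200}+\frac1{200}\right)<0.29,
\]
a contradiction. Hence $T>T_0$. Since $\ell\ge n/4000$, Theorem \ref{thm:network} gives $T_0\ge c\,(n/b)^{4/3}$ for an absolute constant $c>0$.
\hfill$\square$

\section{Proof of Theorem \ref{thm:regret}}

Use the network of Section \ref{sec:network} with $k=m$ and $\ell=m/4$. Wire all data nodes to side $1$ only, and give them coordinate data with independent uniform signs $X_1,\dots,X_m$.

We first construct the weights. Let $N_\sigma$ be the number of relays and data nodes that have an edge to $a^\sigma_1$. In each round, and for each side $\sigma$, place weights on the following closed walks, and add them up on every edge.
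\begin{itemize}
\item For each of these $N_\sigma$ nodes $u$, put weight $1$ on
\[
q_\Delta\to u\to a^\sigma_1\to\dots\to a^\sigma_\Delta\to\text{speaker}\to q_1\to\dots\to q_\Delta .
\]
\item Consider each relay $v$ of the current group other than the speaker. If $v$ hears the source, put weight $N_\sigma$ on $a^\sigma_\Delta\to v\to a^\sigma_1\to\dots\to a^\sigma_\Delta$. Otherwise put weight $N_\sigma$ on the cycle of side $\sigma$.
\item Put a further weight $N_\sigma$ on the cycle of side $\sigma$.
\end{itemize}
Every edge gets weight at least $1$. At every node, the total incoming and outgoing weights are equal, and are at most $(w+1)n\le n^2/2$. Let $[W(t)]_{ij}$ be the weight of $j\to i$ divided by $n^2$, and choose the diagonal so that the rows sum to $1$. Then $W(t)$ is doubly stochastic and has the required form.

An edge leaving $q_\Delta$ has weight $1$. An edge from source $\sigma$ to a relay, or from the speaker of side $\sigma$ to the sink, has weight $N_\sigma$. The edges of the path have weight $N_1+N_2$, and the edges $a^\sigma_i\to a^\sigma_{i+1}$ with $i<\Delta$ have weight $(w+1)N_\sigma$. So every node other than $a^1_1$ and $a^2_1$ can compute its row from its set of in-neighbors. The row of $a^\sigma_1$ is a function of the current graph, and we count it as part of what this node receives. Observations (i) and (ii) in the proof of Theorem \ref{thm:network} remain valid, so $I(X;\Pi)\le m/4$.

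Let $\mu_j=\E[X_j\mid\Pi]$. Pinsker's inequality gives $\E\mu_j^2\le2I(X_j;\Pi)$. Independence of the signs gives $\sum_jI(X_j;\Pi)\le I(X;\Pi)$. For $t\le T_0$, the predictor of the sink is a function of $\Pi$, so its expected loss in round $t$ is at least
\[
\frac12\sum_{j=1}^m\E(X_j-\mu_j)^2=\frac12\sum_{j=1}^m(1-\E\mu_j^2)\ge\frac m2-I(X;\Pi)\ge\frac m4 .
\]
All losses are nonnegative, and the best fixed predictor has loss zero. The expected regret of the sink on the random instance is therefore at least $\frac m4\min\{T,T_0\}$. This holds for every value of the shared random string, so some fixed data and graph sequence attain the bound in expectation over that string. The lower bound on $T_0$ in Theorem \ref{thm:network} completes the proof.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{AALPR} J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman. Information spreading in dynamic networks under oblivious adversaries. In {\em DISC}, 2016.

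\bibitem{BJKS} Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. {\em Journal of Computer and System Sciences}, 68(4), 2004.

\bibitem{BM} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. {\em Bernoulli}, 4(3), 1998.

\bibitem{Bla} G. Blanc. Subsampling suffices for adaptive data analysis. In {\em STOC}, 2023.

\bibitem{BW} M. Braverman and O. Weinstein. A discrepancy lower bound for information complexity. {\em Algorithmica}, 76(3), 2016.

\bibitem{CYZG} B. Chen, H. Yu, Y. Zhao, and P. B. Gibbons. The cost of fault tolerance in multi-party communication complexity. {\em Journal of the ACM}, 61(3), 2014.

\bibitem{DGPHE} A. F. Dana, R. Gowaikar, R. Palanki, B. Hassibi, and M. Effros. Capacity of wireless erasure networks. {\em IEEE Transactions on Information Theory}, 52(3), 2006.

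\bibitem{DPRSV} C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola. On the complexity of information spreading in dynamic networks. In {\em SODA}, 2013.

\bibitem{HK} B. Haeupler and D. Karger. Faster information dissemination in dynamic networks via network coding. In {\em PODC}, 2011.

\bibitem{KGGR} D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richt\'arik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. In {\em NeurIPS}, 2021.

\bibitem{KLO} F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. In {\em STOC}, 2010.

\bibitem{KO} F. Kuhn and R. Oshman. The complexity of data aggregation in directed networks. In {\em DISC}, 2011.

\bibitem{NO} A. Nedi\'c and A. Olshevsky. Distributed optimization over time-varying directed graphs. {\em IEEE Transactions on Automatic Control}, 60(3), 2015.

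\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. {\em IEEE Transactions on Automatic Control}, 54(11), 2009.

\bibitem{NOR} A. Nedi\'c, A. Olshevsky, and M. G. Rabbat. Network topology and communication-computation tradeoffs in decentralized optimization. {\em Proceedings of the IEEE}, 106(5), 2018.

\bibitem{Ols} A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. {\em SIAM Journal on Control and Optimization}, 55(6), 2017.

\bibitem{OT} A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. {\em IEEE Transactions on Automatic Control}, 56(11), 2011.

\bibitem{QZW} H. Qiu, M. Zhang, and Y. Wan. Decentralized online exp-concave optimization. arXiv:2610.25017, 2026.

\bibitem{Top} D. M. Topkis. Concurrent broadcast for information dissemination. {\em IEEE Transactions on Software Engineering}, 11(10), 1985.

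\bibitem{YPS} D. Yuan, A. Proutiere, and G. Shi. Distributed online linear regression. arXiv:1902.04774, 2019.

\end{thebibliography}

\end{document}
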